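\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\nm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\dom}{dom}

\title{Convergence of Proximal Gradient Methods with Conjugate Momentum:\\
A Short Proof by Comparison of Model Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the convergence results of Chen and Yang for their
preconditioned proximal gradient method with conjugate momentum. The proof
compares values of quadratic models and uses no optimality condition for any
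subproblem. One inequality replaces the two sufficient descent conditions of the
original analysis. It contains a free test vector, and three choices of this
vector give the stepsize bound, the stationarity of accumulation points, and the
$Q$-linear rate under strong convexity. No hypothesis is added, and the rate is
at least as good as the original one. The same proof covers inexact solutions of
the one-dimensional subproblems.

\medskip\noindent
\textbf{Keywords} Composite optimization $\cdot$ Subspace method $\cdot$
Line search $\cdot$ Linear convergence
\end{abstract}

\section{Introduction}\label{sec1}

Many regularized and constrained problems can be written in the composite form
\begin{equation}\label{main}
  \min_{x\in\R^n} F(x)=f(x)+g(Ax).
\end{equation}
Here $f:\R^n\to\R$ has a continuous gradient, $A\in\R^{m\times n}$, and
$g:\R^m\to(-\infty,+\infty]$ is proper, convex and lower semicontinuous.

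Proximal gradient methods \cite{BT2009,N2013} make little use of the curvature
of $f$, while proximal Newton methods \cite{LSS2014} pay for it with expensive
subproblems. Subspace methods take a middle course. Following Yuan and Stoer
\cite{YS1995}, they minimize a quadratic model over the plane spanned by a
gradient direction and the previous step. Lapucci et al.\ \cite{LLL2026} adapted
this idea to convex constraints. Chen and Yang \cite{CY2026} adapted it to
\eqref{main}, replacing the nonsmooth problem in the plane by three
one-dimensional problems.

For their method, called $\mathrm{P^2GM}$\_CM, Chen and Yang prove two
statements when $f$ is $L$-smooth. If the level sets of $F$ are compact, then
accumulation points exist and are stationary \cite[Theorem~1]{CY2026}. If $f$ is
$\mu$-strongly convex, then each iteration $k\ge1$ multiplies the objective gap
by at most
\begin{equation}\label{oldrate}
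  1-\frac{\sigma}{4}\min\Big\{\frac{\mu}{c_4},1\Big\}
  \min\Big\{\frac{c_3}{c_2},1\Big\}
  \min\Big\{\frac{\gamma(1-\sigma)c_1}{L},1\Big\},
\end{equation}
where $c_1,\dots,c_4,\sigma,\gamma$ are the parameters of the method
\cite[Theorem~2]{CY2026}.

Their proof, the only one we know for this method, starts from a subgradient
inequality for proximal points \cite[Lemma~1]{CY2026}, which is applied four
times. It leads to two separate descent conditions
\cite[Proposition~1]{CY2026}, one for the stepsize and one for the progress made
by a step. Stationarity is then reached by showing that the proximal gradient
direction tends to zero, and the rate by comparing three auxiliary maximization
problems. The multiobjective sequel \cite{CY2026b} restates the same lemma and
is also built on sufficient descent conditions. The general theory of inexact
quadratic approximation \cite{LW2019,PZZ2018} does not remove this work, because
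it assumes that the direction attains a fixed fraction of the optimal model
decrease, and here that has to be proved. This suggests the following question.
\begin{center}\itshape
Do both theorems follow from a single comparison of model values?
\end{center}

We show that they do. The idea is to keep the quadratic terms of the models,
which the original proof removes and later has to restore. This has three
consequences.
\begin{itemize}
\item The two descent conditions become one inequality with a free vector $w$
(Proposition~\ref{key}). The subgradient lemma is not needed, and nothing takes
its place.
\item The choice $w=0$ bounds the stepsize. Pointing $w$ towards an arbitrary
feasible point gives stationarity, with no need to show that any direction tends
to zero or to pass to the limit in a subdifferential. Pointing $w$ towards the
minimizer gives the rate \eqref{oldrate}, with the final $1$ improved to $2$.
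\item Each one-dimensional solution is compared with just one explicit number,
so it need not be exact (Remark~\ref{inexact}). When it is exact, $\sigma/4$ in
\eqref{oldrate} can be replaced by $\sigma/2$ (Remark~\ref{double}).
\end{itemize}

The individual devices are known; our contribution is the shorter route through
them. The trial values $1/2$ and $\min\{1,c_3/c_2\}$ in Proposition~\ref{key},
and the convexity steps that go with them, are taken from \cite{CY2026}. Testing
a model on the segment towards a minimizer goes back at least to Nesterov
\cite{N2013}, and it is combined with line searches in \cite{LW2019,PZZ2018}.
Model decrease is the measure of progress in \cite{KNS2016} and a measure of
stationarity in \cite{DIL2016}. The line search is that of Tseng and Yun
\cite{TY2009}, and Lemma~\ref{step} is the usual backtracking argument. For
smooth constrained problems, \cite[Propositions~4.2 and~4.3]{LLL2026} already
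bound the length of the direction by using the sign of a model value.

Section~\ref{sec2} introduces the models. Section~\ref{sec3} recalls the search
direction and proves the comparison inequality. Section~\ref{sec4} states the
algorithm and deduces both theorems, and Section~\ref{sec5} concludes.

\section{Preliminaries}\label{sec2}

We write $\nm{\cdot}$ for the Euclidean norm and $\nm{w}_P^2=w^\top Pw$. For
symmetric matrices, $U\preceq V$ means that $V-U$ is positive semidefinite. A
point $\bar x\in\dom F$ is \emph{stationary} if
$-\nabla f(\bar x)\in\partial(g\circ A)(\bar x)$, that is, if
\begin{equation}\label{stat}
  g(A\bar x)\le g(Ay)+\nabla f(\bar x)^\top(y-\bar x)
  \qquad\text{for all }y\in\dom F.
\end{equation}

At an iterate $x^k\in\dom F$ and for $c>0$, define
\[
  \ell(w):=\nabla f(x^k)^\top w+g(Ax^k+Aw)-g(Ax^k),\qquad
  M_c(w):=\ell(w)+\frac c2\nm{w}^2 .
\]
We omit the index $k$ from these functions and from other quantities that are
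local to one iteration. If $f$ is $L$-smooth, meaning that $\nabla f$ is
$L$-Lipschitz, the standard quadratic upper bound on $f$ reads
\begin{equation}\label{upper}
  F(x^k+w)-F(x^k)\le M_L(w).
\end{equation}
If $f$ is $\mu$-strongly convex, the defining quadratic lower bound reads
\begin{equation}\label{lower}
  M_\mu(w)\le F(x^k+w)-F(x^k).
\end{equation}
Finally, $\ell$ is convex and $\ell(0)=0$, so $\ell(tw)\le t\ell(w)$ for
$0<t\le1$. Hence
\begin{equation}\label{scale}
  M_a(tw)\le t\,M_b(w)\qquad\text{whenever }0<t\le1\text{ and }ta\le b.
\end{equation}

\section{Subspace direction and conjugate momentum}\label{sec3}

\subsection{Construction of the direction}

Fix $0<c_1\le c_2$ and $0<c_3\le c_4$. Given a symmetric matrix $P_k$ with
$c_3I\preceq P_k\preceq c_4I$, the preconditioned proximal gradient direction is
\begin{equation}\label{vk}
  v_k:=\arg\min_{v\in\R^n}\Big\{\ell(v)+\frac12\nm{v}_{P_k}^2\Big\}.
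\end{equation}
This objective lies between $M_{c_3}$ and $M_{c_4}$, so
\begin{equation}\label{vcomp}
  M_{c_3}(v_k)\le M_{c_4}(w)\qquad\text{for all }w\in\R^n.
\end{equation}

Now take a momentum vector $\tilde s_k\in\R^n$ and curvature estimates
$q_1,q_2\in[c_1,c_2]$. Let $\alpha_1,\alpha_2\in\R$ minimize, respectively,
\begin{equation}\label{phi12}
  \varphi_1(\alpha):=M_{q_1}(\alpha v_k),\qquad
  \varphi_2(\alpha):=M_{q_2}(\alpha\tilde s_k).
\end{equation}
Put $u_1:=\alpha_1v_k$, $u_2:=\alpha_2\tilde s_k$ and
$Q:=q_1\nm{u_1}^2+q_2\nm{u_2}^2$. The search direction is
\begin{equation}\label{dk}
  d_k:=\alpha_3(u_1+u_2),\quad\text{where $\alpha_3\in\R$ minimizes}\quad
  \varphi_3(\alpha):=\ell\big(\alpha(u_1+u_2)\big)+\frac Q2\alpha^2 .
\end{equation}
All these minimizers exist, since each objective is proper, lower
semicontinuous, and either strongly convex or identically zero.

\begin{remark}\label{choice}
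Up to the additive constant $g(Ax^k)$, these are the subproblems of
\cite{CY2026}. There $\tilde s_k$ is obtained from $d_{k-1}$ by a projection, if
needed, followed by conjugation against $v_k$ with a finite-difference Hessian.
The numbers $q_1,q_2$ are finite-difference curvatures along $v_k,\tilde s_k$,
clipped to $[c_1,c_2]$. We allow every $\tilde s_k\in\R^n$ and all
$q_1,q_2\in[c_1,c_2]$, so these choices are included.
\end{remark}

\subsection{The comparison inequality}

The next inequality is all that we need to know about $d_k$.

\begin{proposition}\label{key}
Let $\theta:=\min\{1,c_3/c_2\}$. The direction \eqref{dk} satisfies
\begin{equation}\label{keyineq}
  M_{c_1/2}(d_k)\le\frac\theta2\,M_{c_4}(w)\qquad\text{for all }w\in\R^n.
\end{equation}
\end{proposition}

\begin{proof}
We have $Q\ge c_1(\nm{u_1}^2+\nm{u_2}^2)\ge\frac{c_1}{2}\nm{u_1+u_2}^2$, which
gives the first inequality in
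\begin{align*}
  M_{c_1/2}(d_k)\le\varphi_3(\alpha_3)
  &\le\varphi_3(\tfrac12)
    &&\text{(choice of $\alpha_3$)}\\
  &\le\tfrac12\varphi_1(\alpha_1)+\tfrac12\varphi_2(\alpha_2)
    &&\text{(convexity of $\ell$, and $Q/8\le Q/4$)}\\
  &\le\tfrac12\varphi_1(\theta)+\tfrac12\varphi_2(0)
    &&\text{(choice of $\alpha_1$ and $\alpha_2$)}\\
  &\le\tfrac\theta2M_{c_3}(v_k)
    &&\text{($\varphi_2(0)=0$, and \eqref{scale} with $\theta q_1\le c_3$).}
\end{align*}
Now apply \eqref{vcomp}.
\end{proof}

\section{The method and its convergence}\label{sec4}

With the choices in Remark~\ref{choice}, the following scheme is
$\mathrm{P^2GM}$\_CM \cite[Algorithm~1]{CY2026}.

\begin{algo}\label{alg}
Choose $x^0\in\dom F$ and $\sigma,\gamma\in(0,1)$. For $k=0,1,\dots$:
\begin{enumerate}
\item Choose $c_3I\preceq P_k\preceq c_4I$ and compute $v_k$ from \eqref{vk}.
If $v_k=0$, return $x^k$.
\item If $k=0$, set $d_0:=v_0$. Otherwise compute $d_k$ from \eqref{phi12} and
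\eqref{dk}.
\item Set $x^{k+1}:=x^k+t_kd_k$, where $t_k$ is the largest
$t\in\{1,\gamma,\gamma^2,\dots\}$ such that
\begin{equation}\label{armijo}
  F(x^k+td_k)-F(x^k)\le\sigma t\,\ell(d_k).
\end{equation}
\end{enumerate}
\end{algo}

A returned point is stationary. Indeed, if $v_k=0$, then \eqref{vcomp} and
\eqref{scale} give $M_{tc_4}(w)\ge0$ for all $w$ and $0<t\le1$, and letting
$t\downarrow0$ gives \eqref{stat} at $x^k$.

\subsection{Stepsize and decrease in one iteration}

\begin{lemma}\label{step}
Let $f$ be $L$-smooth, and let $M_c(d_k)\le0$ for some $c>0$. Then the line
search terminates, $t_k\ge\min\{1,\gamma(1-\sigma)c/L\}$, and
$F(x^{k+1})\le F(x^k)$.
\end{lemma}

\begin{proof}
If $0<t\le\min\{1,(1-\sigma)c/L\}$, then \eqref{upper} and \eqref{scale} give
\[
  F(x^k+td_k)-F(x^k)\le t\,M_{(1-\sigma)c}(d_k)
  =\sigma t\,\ell(d_k)+(1-\sigma)t\,M_c(d_k)\le\sigma t\,\ell(d_k).
\]
So the search terminates, and either $t_k=1$ or the rejected value $t_k/\gamma$
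exceeds $(1-\sigma)c/L$. The last claim follows from \eqref{armijo} and
$\ell(d_k)\le0$.
\end{proof}

Let $f$ be $L$-smooth. Taking $w=0$ in \eqref{vcomp} and \eqref{keyineq} shows
that the lemma applies with $c=c_3$ for $k=0$ and with $c=c_1/2$ for $k\ge1$. By
induction the iterates are well defined, they lie in $\dom F$, and $F(x^k)$ is
nonincreasing. Put
\[
  \tau:=\min\Big\{1,\frac{\gamma(1-\sigma)c_1}{2L}\Big\},\qquad
  \kappa:=\frac{\sigma\tau\theta}{2}.
\]
For $k\ge1$ we have $t_k\ge\tau$ and $\ell(d_k)\le M_{c_1/2}(d_k)\le0$. We now
use in turn \eqref{armijo}, \eqref{keyineq} with $w=\lambda(y-x^k)$, and
\eqref{scale}. For all $k\ge1$, $y\in\R^n$ and $0<\lambda\le1$, this gives
\begin{equation}\label{master}
  F(x^{k+1})-F(x^k)\le\sigma\tau\,\ell(d_k)
  \le\kappa\,M_{c_4}\big(\lambda(y-x^k)\big)
  \le\kappa\lambda\,M_{\lambda c_4}(y-x^k).
\end{equation}

\subsection{Convergence analysis}

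Both theorems are read off from \eqref{master}. The first does not require $f$
to be convex.

\begin{assumption}\label{level}
The set $\{x:F(x)\le F(x^0)\}$ is compact.
\end{assumption}

\begin{theorem}\label{global}
Let $f$ be $L$-smooth and let Assumption~\ref{level} hold. Then
Algorithm~\ref{alg} either returns a stationary point or generates a sequence
that has accumulation points, all of which are stationary.
\end{theorem}

\begin{proof}
Finite termination was treated above. An infinite sequence of iterates stays in
the compact level set, so it has accumulation points. Let $\bar x$ be one. By
monotonicity and lower semicontinuity, $F(x^k)\ge F(\bar x)>-\infty$ for all
$k$. Hence $\bar x\in\dom F$ and $F(x^{k+1})-F(x^k)\to0$. For $y\in\dom F$ and
$0<\lambda\le1$, inequality \eqref{master} says that
\[
  g(Ax^k)+\frac{F(x^{k+1})-F(x^k)}{\kappa\lambda}
  \le g(Ay)+\nabla f(x^k)^\top(y-x^k)+\frac{\lambda c_4}{2}\nm{y-x^k}^2 .
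\]
Take the lower limit along a subsequence converging to $\bar x$, and then let
$\lambda\downarrow0$. As $g$ is lower semicontinuous, we obtain \eqref{stat}.
\end{proof}

If $f$ is strongly convex, then $F$ has a unique minimizer $x^*$, and we test
\eqref{master} there.

\begin{theorem}\label{linear}
Let $f$ be $L$-smooth and $\mu$-strongly convex, with $\mu>0$. Then every step
$k\ge1$ of Algorithm~\ref{alg} satisfies
\[
  F(x^{k+1})-F(x^*)\le(1-\rho)\big(F(x^k)-F(x^*)\big),
\]
where
\[
  \rho:=\frac{\sigma}{4}\min\Big\{\frac{\mu}{c_4},1\Big\}
  \min\Big\{\frac{c_3}{c_2},1\Big\}
  \min\Big\{\frac{\gamma(1-\sigma)c_1}{L},2\Big\}.
\]
In particular, the estimate holds with the factor \eqref{oldrate}.
\end{theorem}

\begin{proof}
Take $y=x^*$ and $\lambda=\min\{\mu/c_4,1\}$, so that $\kappa\lambda=\rho$ and
$\lambda c_4\le\mu$. By \eqref{master} and \eqref{lower},
\[
  F(x^{k+1})-F(x^k)\le\rho\,M_\mu(x^*-x^k)\le\rho\big(F(x^*)-F(x^k)\big).
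  \qedhere
\]
\end{proof}

The proofs are now complete. The two remarks below are by-products.

\begin{remark}\label{inexact}
The numbers $\alpha_1,\alpha_2,\alpha_3$ entered only through the inequalities
\[
  \varphi_1(\alpha_1)\le\varphi_1(\theta),\qquad
  \varphi_2(\alpha_2)\le\varphi_2(0),\qquad
  \varphi_3(\alpha_3)\le\varphi_3(\tfrac12).
\]
Both theorems therefore hold, with the same constants, for any numbers that pass
these tests. Any one-dimensional solver may be used if its output is replaced by
$\theta$, $0$ or $\frac12$, respectively, whenever the test fails.
\end{remark}

\begin{remark}\label{double}
Our stepsize bound $\tau$ can be half of the one in \cite[Lemma~2]{CY2026}. The
rate does not suffer, because \eqref{keyineq} has $\theta/2$ where
\cite[Proposition~1]{CY2026} has $\theta/4$. For an exact minimizer $\alpha_3$,
both better constants are available. For $0<t<1$,
\[
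  \ell(d_k)+\tfrac12Q\alpha_3^2\le\varphi_3(t\alpha_3)
  \le t\,\ell(d_k)+\tfrac12t^2Q\alpha_3^2 .
\]
Subtract the right-hand side, divide by $1-t$, and let $t\uparrow1$. This gives
$M_{c_1}(d_k)\le\ell(d_k)+Q\alpha_3^2\le0$, which is the first descent condition
of \cite{CY2026}. Lemma~\ref{step} then applies with $c=c_1$, so \eqref{master}
holds with $\tau=\min\{1,\gamma(1-\sigma)c_1/L\}$. The resulting factor is
\eqref{oldrate} with $\sigma/2$ in place of $\sigma/4$.
\end{remark}

\section{Conclusions}\label{sec5}

Global and linear convergence of $\mathrm{P^2GM}$\_CM both follow from the
comparison inequality \eqref{keyineq}. The proof also explains the form of the
rate. Its three minima are three uses of the scaling rule \eqref{scale}, which
lowers the curvature of a model from $c_2$ to $c_3$, from $L$ to
$(1-\sigma)c_1/2$, and from $c_4$ to $\mu$. Two questions are left open.
\begin{itemize}
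\item Like the original proof, ours makes no use of the conjugacy of
$\tilde s_k$. It therefore does not explain the speedup from conjugation that is
observed numerically in \cite{CY2026}.
\item We do not know whether the product of all three ratios is needed in the
rate when $\tilde s_k$, $q_1$ and $q_2$ are computed by the finite-difference
rules of \cite{CY2026}.
\end{itemize}

\end{document}
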